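\documentclass[11pt,fleqn,reqno]{amsart}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Stop}{\mathcal{S}}

\begin{document}

\title[Moral hazard with drift ambiguity]{Dynamic Moral Hazard with Drift Ambiguity:\\ A Short Proof of the Corrected Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Dumav's verification theorem for contracting between two MaxMin parties who perceive the same drift ambiguity, with none at zero effort. The theorem says that a smooth solution of the principal's recursive equation, with retirement above a finite threshold, describes an optimal contract. The printed equation lacks one term, which we restore. The proof uses no backward stochastic differential equations: one deviation by the agent and one comparison of controls reduce both parties' problems to ordinary expectations under the lowest drift. As in the original, the contract is a weak solution of its state equation. Its horizon is finite when the cost of effort is bounded below by a positive multiple of effort, and can be infinite otherwise.
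\end{abstract}

\maketitle

\section{Introduction}

This paper revisits the agency problem of \citet{dumav}, in which hidden effort determines an interval of possible drifts for output and each party ranks contracts by their worst case. The central theoretical result there is a verification theorem, Theorem~1. It states that a smooth solution of a Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation, with a finite retirement threshold, yields an optimal contract. The apparent difficulty is that both worst cases depend on the contract and need not coincide. Must a proof keep track of them?

It need not. When the parties perceive the same intervals and zero effort is unambiguous, every competing contract can be evaluated under one probability, the one that always selects the lowest drift. Two observations justify this.

The first concerns the agent. Compute his continuation value under the lowest drift, and let him switch to the effort that best responds to its sensitivity to output. Where the sensitivity is positive, any other drift helps him. Elsewhere he is idle and faces no ambiguity. He thus \emph{guarantees} himself the value just computed, plus his gain from switching. In an incentive-compatible contract that gain must vanish.

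The second concerns the principal, whose candidate value is $F$. She fears a high drift only when the sensitivity $y$ satisfies $1+F'y<0$. But at the smaller sensitivity $-1/F'$ the agent chooses exactly the effort she would choose for him, and he bears less risk. So such sensitivities can be discarded.

The first observation replaces the nonlinear representation of the agent's value, the comparison theorem for backward equations, and the theory of rectangular sets of priors. The second removes the principal's minimization from the upper bound. What remains is It\^o's formula and Fatou's lemma. Competing contracts may have any horizon, may use public randomization, and need satisfy no integrability condition.

The theorem cannot be proved exactly as printed. Its equations omit the premium that compensates the agent for ambiguity, so that its state variable is not the agent's value. Its hypotheses also imply neither a positive profit nor a finite horizon. Section~\ref{sec:printed} establishes these points. We prove the corrected theorem, and obtain a finite horizon under a linear lower bound on the cost of effort, which is automatic for smooth costs in Dumav's model. We do not prove Dumav's Theorem~2, on the flattening of incentives. Section~\ref{sec:power} gives two specifications in which its conclusion fails whenever the contracts it compares exist.

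\subsection*{Related Literature}
The model, the form of the incentive constraint, and the finding that the parties agree on the lowest drift are due to \citet{dumav}. His proof rests on the representation of \citet{ce} and the comparison theorem of \citet{epq}. Its verification step follows \citet{pt}, who use the random-horizon reduction of \citet{lrty}.

The argument closest to ours is that of \citet{sannikov}, for the model without ambiguity. From it we take the state variable, the use of a best-response deviation, the supermartingale bound on profit, and the idea that a solution which is flat at one point must be a straight line. The deviation is a policy improvement step in the sense of \citet{howard}. What we add is that this step survives the MaxMin criterion, together with the comparison of controls described above.

\citet{mr} study an ambiguity-averse principal facing an ambiguity-neutral agent. Two-sided ambiguity involving volatility is treated by \citet{mp}, \citet{hm} and \citet{sung}, and in the last of these the optimal contract also aligns the worst cases. Our proof does not use the martingale representation theorem. Contracting without that property is the subject of the recent preprint \emph{Optimal contract design without martingale representation} (arXiv:2612.40115), and we claim no priority for this feature.

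\section{The model}

Effort lies in a compact set $\A\subset[0,\bar a]$ containing $0$ and $\bar a>0$. The cost $h$ and the ambiguity $\kappa$ are continuous on $\A$, with
\[
h(0)=\kappa(0)=0,\qquad h(a)>0\ \text{ and }\ 0\le\kappa(a)<a\quad\text{for }a>0 .
\]
The lowest drift and the set of drifts of the action $a$ are
\[
\mu(a)=a-\kappa(a),\qquad D(a)=[a-\kappa(a),\,a+\kappa(a)].
\]
Utility $u:\R_+\to\R_+$ is continuous, increasing and strictly concave, with $u(0)=0$ and $u(c)/c\to0$ as $c\to\infty$. Retiring the agent with value $w$ gives the principal $F_0(w)=-u^{-1}(w)$. The hypothesis of the verification theorem makes $F_0$ finite on $\R_+$, so we take $u$ to be unbounded. All of this is assumed in \citet{dumav}. His conditions (A.2)--(A.4) and the convexity of $h$ are not needed for Theorem~\ref{thm:main}.

\subsection{The contracting problem}
Output is $X=\sigma B$, where $\sigma>0$ and $B$ is a Brownian motion on a filtered space $(\Omega,(\F_t),P)$ satisfying the usual conditions. The filtration may be that of $X$, or a larger one that allows public randomization. All processes are progressively measurable. For a process $m$ with values in $[0,2\bar a]$, let $Z^m$ be the stochastic exponential of $\int (m/\sigma)\,dB$. Under $P^m=Z^m_T\cdot P$, defined on each $\F_T$, output has drift $m$. Given the discount rate $r>0$, the value of a flow $g$ that is bounded on one side is
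\[
V^m_t(g)=\frac1{Z^m_t}\,\E\Big[\int_t^\infty re^{-r(s-t)}Z^m_s\,g_s\,ds\ \Big|\ \F_t\Big],
\qquad J^m(g)=\E\,V^m_0(g).
\]

A contract is a pair of processes $(c,a)$ with $c_t\ge0$ and $a_t\in\A$. Write $m\in D(a)$ if $m_t\in D(a_t)$ for all $t$. The agent and the principal are guaranteed
\[
U(c,a)=\inf_{m\in D(a)}J^m\big(u(c)-h(a)\big),\qquad
\Pi(c,a)=\inf_{m\in D(a)}J^m(m-c).
\]
The contract is \emph{incentive compatible} if $U(c,a)\ge U(c,\hat a)$ for every effort process $\hat a$. The principal maximizes $\Pi$ over the incentive-compatible contracts that give the agent a prescribed value.

\subsection{Incentive compatibility}
Say that a process $K$ has \emph{$P^m$-drift $b$} if $K-\int b\,dt$ is a $P^m$-local martingale on every finite horizon. Say that the drift is \emph{at most} (\emph{at least}) $b$ if this holds up to a nonincreasing (nondecreasing) process. If $J^m(|g|)<\infty$, then $e^{-rt}V_t^m(g)+\int_0^tre^{-rs}g_s\,ds$ is a $P^m$-martingale, so the right-continuous version of $V^m(g)$ has $P^m$-drift $r(V^m(g)-g)$. The following standard converse is used throughout.

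\begin{lemma}\label{lem:fatou}\normalfont
If $K$ and $g$ are bounded below and $K$ has $P^m$-drift at most $r(K-g)$, then $K\ge V^m(g)$. If they are bounded above and the drift is at least $r(K-g)$, then $K\le V^m(g)$.
\end{lemma}

The \emph{sensitivity} $Y$ of a semimartingale $W$ is defined by $d[W,X]=r\sigma^2Y\,dt$. By the Kunita--Watanabe inequality it exists and satisfies
\begin{equation}\label{eq:kw}
r^2\sigma^2Y^2\,dt\le d[W]^c,
\end{equation}
where $[W]^c$ is the continuous part of the quadratic variation. By Girsanov's theorem,
\begin{equation}\label{eq:gir}
\text{passing from $P^{m'}$ to $P^{m}$ adds $r(m-m')Y$ to the drift of $W$.}
\end{equation}
See \citet{protter} for these two facts and for It\^o's formula.

For $y\in\R$, the agent's gain from reoptimizing the action $a$ is
\[
\Delta(a,y)=\max_{a'\in\A}\{\mu(a')y-h(a')\}-\{\mu(a)y-h(a)\}\ \ge0 .
\]
It is $\bar a$-Lipschitz in $y$. Call $a$ a \emph{best response} to $y$ if $\Delta(a,y)=0$. The smallest best response $\alpha(y)$ is a Borel function of $y$. Every best response satisfies
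\begin{equation}\label{eq:br}
h(a)\le\mu(a)y\qquad\text{and}\qquad my\ge\mu(a)y\quad\text{for all }m\in D(a).
\end{equation}
The first inequality compares $a$ with $0$. The second is clear for $y>0$. For $y\le0$ the first forces $a=0$, and $D(0)=\{0\}$.

\begin{prop}\label{prop:nec}\normalfont
Let $(c,a)$ be incentive compatible with $J^{\mu(a)}(c)<\infty$. Let $W=V^{\mu(a)}(u(c)-h(a))$, and let $Y$ be its sensitivity. Then $U(c,a)=\E W_0$, the action $a_t$ is a best response to $Y_t$ for $dt\otimes dP$-almost every $(t,\omega)$, and $W\ge0$.
\end{prop}

Note that $W$ is an ordinary conditional expectation. In the other direction, consider the state equation
\begin{equation}\label{eq:state}
dW_t=r\big(W_t-u(c_t)+h(a_t)\big)dt+rY_t\big(dX_t-\mu(a_t)\,dt\big).
\end{equation}

\begin{prop}\label{prop:suf}\normalfont
Suppose that \eqref{eq:state} holds with $W_0$ constant, that $W$ and $c$ are bounded, and that $a_t$ is a best response to $Y_t$. Then $(c,a)$ is incentive compatible and $W_t=\min_{m\in D(a)}V^m_t(u(c)-h(a))$, the minimum being attained at $m=\mu(a)$. In particular $U(c,a)=W_0$.
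\end{prop}

\section{The optimal contract}

Put $\eta=r\sigma^2/2$. Let $\Gamma$ be the set of triples $(c,a,y)$ such that $c\ge0$, $y\ge0$ and $a$ is a best response to $y$. The HJBI equation is
\begin{equation}\label{eq:hjbi}
\begin{split}
F(w)=\max_{(c,a,y)\in\Gamma}\ \min_{|\theta|\le\kappa(a)}\Big\{&a+\theta-c+\eta y^2F''(w)\\
&+F'(w)\big(w-u(c)+h(a)+(\theta+\kappa(a))y\big)\Big\}.
\end{split}
\end{equation}
This is equation (3.3) of \citet{dumav} with $(\theta+\kappa(a))y$ in place of $\theta y$.

\begin{thm}\label{thm:main}\normalfont
Let $F\in C^2(\R_+)$ solve \eqref{eq:hjbi} for $w>0$, with $F\ge F_0$ and
\[
\Stop:=\{F=F_0\}=\{0\}\cup[W_{gp},\infty),\qquad 0<W_{gp}<\infty .
\]
Let $(c(w),a(w),Y(w))$ be any Borel choice of maximizers on $(0,W_{gp})$, extended to $\Stop$ by the retirement control $(-F_0(w),0,0)$. Fix $W_0\in(0,W_{gp})$.
\begin{enumerate}
\item[(a)] For every $w\ge0$, each incentive-compatible contract with $U=w$ has $\Pi\le F(w)$.
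\item[(b)] Equation \eqref{eq:state} with $(c_t,a_t,Y_t)=(c(W_t),a(W_t),Y(W_t))$ has a weak solution that starts at $W_0$ and is constant after $\tau=\inf\{t:W_t\in\Stop\}$. Every such solution defines an incentive-compatible contract with continuation value $W_t$ and profit $F(W_0)$. This contract is optimal among those with $U=W_0$.
\item[(c)] If $h(a)\ge\gamma a$ on $\A$ for some $\gamma>0$, then $P^m(\tau\ge T)\le C/T$, with $C$ independent of $T$ and $m$. In particular $\tau<\infty$ almost surely.
\end{enumerate}
\end{thm}

Thus $F$ is the principal's value function, and its uniqueness need not be assumed. Under a participation constraint $U\ge\hat W$ she starts at a maximizer of $F$ on $[\hat W,\infty)$, and retires the agent at once if that point lies in $\Stop$. A Borel choice of maximizers exists because their graph is closed.

\subsection{Agreement on the worst case}
The lemmas and the proposition of this subsection assume the hypotheses of Theorem~\ref{thm:main}. At $\theta=-\kappa(a)$ the expression in braces in \eqref{eq:hjbi} equals
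\[
L(w;c,a,y)=\mu(a)-c+F'(w)\big(w-u(c)+h(a)\big)+\eta y^2F''(w).
\]
That expression is affine in $\theta$ with slope $1+F'(w)y$, so its minimum is
\[
R(w;c,a,y)=L(w;c,a,y)-2\kappa(a)\big(1+F'(w)y\big)^-,\qquad x^-=\max\{-x,0\}.
\]

\begin{lemma}\label{lem:ham}\normalfont
The function $F$ is concave, and $L(w;c,a,y)\le F(w)$ whenever $w\ge0$, $c\ge0$, $y\in\R$ and $a$ is a best response to $y$.
\end{lemma}

At a maximizer we therefore have $F=R\le L\le F$. Every maximizer of $R$ thus maximizes $L$, and the lowest drift is a worst case for the principal as well as for the agent. Also, $R$ is nonincreasing in $y\ge0$. So $Y(w)$ may be taken to be the least sensitivity that implements $a(w)$, as in Dumav's statement.

The next lemma serves only to solve the state equation and to bound $\tau$.

\begin{lemma}\label{lem:nd}\normalfont
On $(0,W_{gp})$ the wage $c(w)$ is bounded, the effort $a(w)$ is positive, and $Y(w)$ is locally bounded away from zero.
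\end{lemma}

Dumav's proof also solves the state equation in the weak sense. A weak solution need not be a function of output alone, which is why we prove part (a) for arbitrary filtrations. Conditions for strong solutions are studied by \citet{ss}. In any case the larger filtration does not change the value.

\begin{prop}\label{prop:strong}\normalfont
The number $F(W_0)$ is also the supremum of $\Pi$ over the incentive-compatible contracts with $U=W_0$ that depend on output alone, have bounded wages, and retire the agent by a deterministic date.
\end{prop}

\subsection{On the printed statement}\label{sec:printed}
\emph{The missing term.} In equations (2.10) and (3.1) of \citet{dumav}, the drift of $W$ under the agent's worst case is $r(W-u(c)+h(a)-\kappa(a)Y)$, with $Y\ge0$.\footnote{Here $B^a$ is read as the noise under the agent's worst case, as in the text following (3.1). If it is read as the noise under the drift $a$, the term $\kappa(a)Y$ doubles and the conclusion is the same.} For $W\ge0$, Lemma~\ref{lem:fatou} then gives
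\[
W_0\ge J^{\mu(a)}\big(u(c)-h(a)+\kappa(a)Y\big)\ge U(c,a)+J^{\mu(a)}\big(\kappa(a)Y\big).
\]
The agent receives strictly less than $W_0$ unless $\kappa(a)Y=0$ almost everywhere. Equation \eqref{eq:state} keeps the promise, and It\^o's formula applied to it produces the term $(\theta+\kappa(a))y$ in \eqref{eq:hjbi}.

\emph{Profit and horizon.} The printed theorem speaks of a contract with positive profit, and its admissible contracts end in finite time. By part (b), the profit is positive exactly when $F(W_0)>0$. This fails near $W_{gp}$, so the phrase has to be read as a restriction on $W_0$. In fact neither property follows from the hypotheses for any starting point.

\begin{prop}\label{prop:ex}\normalfont
There is a model with $\kappa(a)=a/2$, a smooth $u$ and a strictly convex $C^1$ cost $h$ in which the hypotheses of Theorem~\ref{thm:main} hold and the maximizers are unique, yet $F(W_0)<0$ and $\tau=\infty$ almost surely for every $W_0\in(0,W_{gp})$.
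\end{prop}

The condition in part (c) is a standing assumption of \citet{sannikov}. It follows from the other hypotheses if $h\in C^2[0,\bar a]$ and $\kappa'(0)<1$, the latter being part of Dumav's (A.2).\footnote{Compare \citet[Proposition 3.1]{pt}. If the condition fails, there are $a_n\downarrow0$ in $\A$ and $k,\ell>0$ with $h(a_n)\le ka_n^2$ and $\mu(a_n)\ge\ell a_n$. Put $y_n=2ka_n/\ell$. Comparing $\alpha(y_n)$ with $a_n$ gives $\mu(\alpha(y_n))\ge\ell a_n/2$. At $w=W_{gp}$ and the control $(-F_0(w),\alpha(y_n),y_n)$, \eqref{eq:br} gives $L-F\ge\mu(\alpha(y_n))(1-|F'|y_n)-\eta|F''|y_n^2$. This is positive for large $n$, contrary to Lemma~\ref{lem:ham}.}

\section{Ambiguity and the power of incentives}\label{sec:power}

Theorem~2 of \citet{dumav} takes $\kappa(a)=\phi_0+\phi_1a$. It asserts that the optimal sensitivity decreases in $\phi_0$ and in $\phi_1$ on the range where $F$ is increasing. The two computations below explain why we offer no proof of it. Like that theorem, they take the existence of the contracts being compared for granted. They are not used elsewhere.

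\emph{The slope.} Let $\phi_0=0$, $\A=[0,1]$ and $h(a)=a+a^2/2$. The least sensitivity that implements $a>0$ is $(1+a)/(1-\phi_1)$, as in Dumav's (2.12). It is at most $8/3$ for $\phi_1=1/4$ and exceeds $4$ for $\phi_1=3/4$. At any state where the agent works in both models, more ambiguity means stronger incentives. This holds with either version of the HJBI equation.

\emph{The intercept.} Let $\phi_1=0$, $\A=[0,\bar a]$ and $h(a)=a^2/2$, so that $Y=a$. Let $F$ be continuous and concave with $F(0)=0$, and increasing near $0$. Where $F'\ge0$, Dumav's equation for constant ambiguity reads
\[
F-wF'+\phi_0=\max_{0\le y\le\bar a}\{\beta y+\rho y^2\},\qquad \beta=1-\phi_0F',\quad \rho=\tfrac12F'+\eta F''.
\]
With the missing term restored, $\beta=1$. In both cases $\beta\le1$ and $0\le F-wF'\le F$. If $\phi_0=0$, a positive maximizer $Y$ has $1+2\rho Y\ge0$, so the maximum is at least $Y/2$. Hence $Y(w)\le2F(w)\to0$ as $w\to0$. If $\phi_0>0$, the maximum is at least $\phi_0$, and at an interior maximizer it equals $\beta Y/2$. Hence $Y(w)\ge\min\{2\phi_0,\bar a\}$. For small $w$, ambiguity again strengthens incentives.

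\section{Concluding Remarks}

The proof uses two features of the model. Because zero effort is unambiguous, the lowest drift is a worst case for a best-responding agent whatever the sign of his sensitivity. Because the parties share the function $\mu$, their objectives for effort coincide at the sensitivity $-1/F'$. Heterogeneous perceptions are therefore not covered. The existence of a smooth solution remains a hypothesis, as it is in the original theorem.

\section*{APPENDICES}
\section*{Proof of the verification theorem}

\subsection*{Proof of Lemma~\ref{lem:fatou}}
The process $e^{-rt}K_t+\int_0^tre^{-rs}g_s\,ds$ is bounded below and is a local martingale plus a nonincreasing process. By Fatou's lemma, for $T>t$,
\[
K_t\ge\E^m\Big[e^{-r(T-t)}K_T+\int_t^Tre^{-r(s-t)}g_s\,ds\ \Big|\ \F_t\Big].
\]
Let $T\to\infty$, using the lower bounds on $K$ and $g$. For the second statement, change signs. \qed

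\subsection*{Proof of Proposition~\ref{prop:nec}}
Since $u(c)\le u(1)(1+c)$, the process $W$ is well defined. Put $u_n=\min\{u(c),n\}$ and $W^n=V^{\mu(a)}(u_n-h(a))$. Then $W^n$ is bounded and $\E W^n_0\uparrow\E W_0$. Let $Y^n$ be its sensitivity, let $\Delta^n=\Delta(a,Y^n)$, and consider the deviation $\hat a=\alpha(Y^n)$.

For every $m\in D(\hat a)$, by \eqref{eq:gir} and \eqref{eq:br}, the $P^m$-drift of $W^n$ is
\[
r\big(W^n-u_n+h(a)+(m-\mu(a))Y^n\big)\ \ge\ r\big(W^n-u_n+h(\hat a)+\Delta^n\big).
\]
Lemma~\ref{lem:fatou} gives $\E W_0^n+J^m(\Delta^n)\le J^m(u(c)-h(\hat a))$. Taking the infimum over $m$ and using incentive compatibility,
\[
\E W^n_0+\inf_{m\in D(\hat a)}J^m(\Delta^n)\ \le\ U(c,\hat a)\ \le\ U(c,a)\ \le\ \E W_0 .
\]
So $U(c,a)=\E W_0$, and the infimum on the left tends to zero.

Fix $T$ and put $I_n=\int_0^Tre^{-rt}\Delta^n_t\,dt$. For every $m$, the Cauchy--Schwarz inequality gives
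\[
\big(\E\sqrt{I_n}\big)^2\le\E[1/Z^m_T]\ \E[Z^m_TI_n]\le e^{4\bar a^2T/\sigma^2}J^m(\Delta^n).
\]
Hence $I_n\to0$ in probability. If wages are bounded, then $Y^n=Y$ for large $n$, and $\Delta(a,Y)=0$ almost everywhere.

In general, $N^n_t=e^{-rt}(W_t-W^n_t)+\int_0^tre^{-rs}(u(c)-u_n)_s\,ds$ is a nonnegative $P^{\mu(a)}$-martingale whose mean tends to zero. The weak-type inequality of \citet{burkholder} states that $\lambda\Pr([N]_T>\lambda^2)\le C\,\E|N_T|$ for every martingale $N$ and $\lambda>0$, with $C$ universal. (It passes from discrete to continuous time along refining partitions.) So $[N^n]_T\to0$ in probability, and by \eqref{eq:kw} so does $\int_0^T(Y-Y^n)^2dt$. As $\Delta$ is Lipschitz in $y$, again $\Delta(a,Y)=0$ almost everywhere.

Finally, the $P^0$-drift of $W$ is $r(W-u(c)+h(a)-\mu(a)Y)$, which is at most $rW$ by \eqref{eq:br}. Since $W\ge-\max h$, Lemma~\ref{lem:fatou} with $g=0$ gives $W\ge0$. \qed

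\subsection*{Proof of Proposition~\ref{prop:suf}}
The $P^m$-drift of $W$ is $r(W-u(c)+h(a)+(m-\mu(a))Y)$. For $m\in D(a)$ it is at least $r(W-u(c)+h(a))$, by \eqref{eq:br}. For $m=\mu(\hat a)$, with $\hat a$ arbitrary, it is at most $r(W-u(c)+h(\hat a))$, because $a$ is a best response. By Lemma~\ref{lem:fatou},
\[
V^{\mu(\hat a)}\big(u(c)-h(\hat a)\big)\le W\le V^m\big(u(c)-h(a)\big)\qquad\text{for all }\hat a\text{ and all }m\in D(a).
\]
Thus $U(c,\hat a)\le W_0\le U(c,a)$. Taking $\hat a=a$ gives the formula for $W_t$. \qed

\subsection*{Proof of Lemma~\ref{lem:ham}}
By continuity we may assume $w>0$. If $F''(w)>0$, then $R(w;0,\alpha(y),y)\to\infty$ as $y\to\infty$, contrary to \eqref{eq:hjbi}. So $F''\le0$. Put $p=F'(w)$.

If $y\ge0$ and $1+py\ge0$, then $L=R\le F$. If $y<0$, then $a=0$, and replacing $y$ by $0$ does not lower $L$. In the remaining case $p<0$ and $y>y':=-1/p$. The action $a'=\alpha(y')$ maximizes $\mu y'-h=y'(\mu+ph)$ over $\A$. Together with $F''\le0$, this gives
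\[
L(w;c,a,y)\le L(w;c,a',y')=R(w;c,a',y')\le F(w).
\]
This proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:nd}}
The wage $c(w)$ maximizes $-c-F'(w)u(c)$, so $c(w)\le u(c(w))\max_{[0,W_{gp}]}|F'|$. It is bounded because $u(c)/c\to0$. We claim that
\begin{equation}\label{eq:idle}
L(w;c,0,0)<F(w)\qquad\text{for all }w\in(0,W_{gp})\text{ and }c\ge0 .
\end{equation}
Suppose that equality holds at $(w_1,c_1)$, and put $p=F'(w_1)$. Equality says that the tangent to $F$ at $w_1$ meets $F_0$ at $v=u(c_1)$. The tangent lies above $F$, and $F\ge F_0$. So $v\in\Stop$, $F$ is affine between $v$ and $w_1\ne v$, and $F''(w_1)=0$. Lemma~\ref{lem:ham} at $(w_1,c_1)$ now gives $\mu(a)+ph(a)\le0$ for every best response $a$.

Take any $w\in(0,W_{gp})$, with maximizer $(c,a,y)$. If $a=0$, then $L(w;c,0,0)=F(w)$, and $F''(w)=0$ as above. If $a>0$, then $\mu(a)\le|p|h(a)\le|p|\mu(a)y$, so $|p|y\ge1$. Moreover $L(w;c,a,y)\ge L(w;c,0,0)$ gives
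\[
\eta y^2|F''(w)|\le\mu(a)+F'(w)h(a)\le(F'(w)-p)\,h(a).
\]
In both cases $|F''(w)|\le(p^2\max h/\eta)\,|F'(w)-p|$. By Gronwall's inequality $F'=p$ on $[0,W_{gp}]$. A tangent to $F_0$ at $W_{gp}$ then meets $F_0$ again at $0$, contrary to strict concavity. This proves \eqref{eq:idle}.

Since $F''\le0$, \eqref{eq:idle} gives $a(w)>0$. Suppose that $w_n\to w\in(0,W_{gp})$ and $Y(w_n)\to0$. Then $a(w_n)\to0$ by \eqref{eq:br}, and any limit point $c$ of $c(w_n)$ violates \eqref{eq:idle}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}\

\textbf{Step 1.} No contract yields more than $F$.

Let $(c,a)$ be incentive compatible, and write $V=V^{\mu(a)}$. If $J^{\mu(a)}(c)=\infty$, then $\Pi(c,a)=-\infty$. Otherwise take $W$ and $Y$ from Proposition~\ref{prop:nec}. Since $F$ is concave, the jump terms in It\^o's formula for $F(W)$ are nonpositive. By \eqref{eq:kw} and Lemma~\ref{lem:ham}, the $P^{\mu(a)}$-drift of $F(W)$ is at most
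\[
r\big(L(W;c,a,Y)-\mu(a)+c\big)\le r\big(F(W)-\mu(a)+c\big).
\]
So $K=F(W)-V(\mu(a)-c)$ has drift at most $rK$. By Jensen's inequality $W\le V(u(c))\le u(V(c))$. Hence $V(c)\ge-F_0(W)\ge-F(W)$, and $K\ge-\bar a$. Lemma~\ref{lem:fatou} with $g=0$ gives $K\ge0$. Therefore
\[
\Pi(c,a)\le J^{\mu(a)}(\mu(a)-c)\le\E F(W_0)\le F(\E W_0)=F(U(c,a)).
\]

\textbf{Step 2.} Every solution of the state equation attains $F$.

The process $W$ stays in $[0,W_{gp}]$ and wages are bounded, so Proposition~\ref{prop:suf} applies. The chosen control satisfies $R=F$, on $\Stop$ as well as on $(0,W_{gp})$. For $m=a+\theta\in D(a)$ we have $m-\mu(a)=\theta+\kappa(a)$. By It\^o's formula, the $P^m$-drift of $F(W)$ is thus at least
\begin{equation}\label{eq:lower}
r\big(R(W;c,a,Y)-(m-c)\big)=r\big(F(W)-(m-c)\big).
\end{equation}
Lemma~\ref{lem:fatou} gives $F(W_0)\le J^m(m-c)$ for every $m\in D(a)$. With Step~1, $\Pi(c,a)=F(W_0)$.

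\textbf{Step 3.} A solution exists.

Under $P$ the equation is $dW=b(W)\,dt+s(W)\,dB$, with $s=r\sigma Y$ and $b=r(w-u(c)+h(a)-\mu(a)Y)$. We use the Engelbert--Schmidt theorem \citep[Theorem 5.5.15 and Section 5.5.C]{ks}: if $b$ and $s$ are Borel on an open interval, $s^2>0$, and $(1+|b|)/s^2$ is locally integrable, then there is a weak solution up to the exit time from the interval. Lemma~\ref{lem:nd} gives these conditions on $(0,W_{gp})$.

Under $P^{\mu(a)}$ both $W$ and its drift are bounded. Its martingale part is therefore bounded on finite horizons, and $\int_0^{\tau\wedge T}Y_t^2\,dt<\infty$. So the equation holds up to and including $\tau$. With $W$ kept constant, it holds afterwards too. This completes (b).

\textbf{Step 4.} The horizon.

Suppose that $h(a)\ge\gamma a$. Before $\tau$ effort is positive, so $Y\ge h(a)/\mu(a)\ge\gamma$ by \eqref{eq:br}. The $P^m$-drift of $W$ is then at least $-C_1Y^2$, with $C_1$ independent of $m$. For large $k$, the drift of $e^{kW}$ before $\tau$ is at least $k\gamma^2(kr^2\sigma^2/2-C_1)\ge1$. Hence $\E^m[\tau\wedge T]\le e^{kW_{gp}}$, and Markov's inequality gives (c). \qed

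\section*{Proofs of the supplementary results}

\subsection*{Proof of Proposition~\ref{prop:strong}}
Fix $\varepsilon>0$ and $T<\infty$. For a fixed control, $R$ is continuous in $w$. By compactness there are $\delta>0$ and finitely many controls in $\Gamma$ such that, for each $x\in[0,W_{gp}]$, one of them has $R\ge F-\varepsilon$ within distance $\delta$ of $x$. Hold such a control until $W$ has moved by $\delta$, then choose again, and retire the agent at $\tau\wedge T$.

Between switches \eqref{eq:state} is a linear equation with constant coefficients, so $W$ depends on output alone. The switching times do not accumulate, because drift and volatility are bounded. Proposition~\ref{prop:suf} applies. We have $R\ge F-\varepsilon$ before $T$, and $R=F_0$ afterwards. The left side of \eqref{eq:lower} still bounds the drift of $F(W)$ from below, so Lemma~\ref{lem:fatou} gives
\[
\Pi\ge F(W_0)-\varepsilon-e^{-rT}\max(F-F_0).
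\]
The reverse bound on the supremum is Theorem~\ref{thm:main}(a). \qed

\subsection*{Proof of Proposition~\ref{prop:ex}}
Let $\eta=1$, $\A=[0,2]$, $\kappa(a)=a/2$ and $h(a)=\frac23(a/2)^{3/2}$. The best response to $y\in[0,1]$ has $\mu=y^2$ and $h=\frac23y^3$, and for $y>1$ it is $a=2$. We choose $F$ first and then $u$.

Let $\psi=\varepsilon\chi$, where $\chi\in C^\infty(\R)$ is positive on $(0,1)$ and zero elsewhere, and $\varepsilon>0$ is small. Define $F$ by $F(0)=0$, $F'(0)=-1$ and $F''=\psi-1$. Then $F<0$ on $(0,\infty)$, and $\lambda=-F'(w)$ is a smooth change of variable from $[0,\infty)$ onto $[1,\infty)$. For $y\le1$,
\[
\mu-\lambda h+y^2F''=\psi y^2-\tfrac23\lambda y^3,
\]
and the left side decreases for $y\ge1$. Its maximum is $\psi^3/(3\lambda^2)$, attained only at $y=\psi/\lambda$.

Regard $f=F+\lambda w$ and $f_0=f-\psi^3/(3\lambda^2)$ as functions of $\lambda$. Then $f'=w$ and $f''=1/(1-\psi)\ge1$, while $f-f_0$ is $O(\varepsilon^3)$ in $C^2$. So $f_0''>0$ for small $\varepsilon$, and $f_0(1)=f_0'(1)=0$. Define
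\[
F_0(w)=\min_{\lambda\ge1}\{f_0(\lambda)-\lambda w\},\qquad u=(-F_0)^{-1}.
\]
The utility $u$ is smooth, unbounded and strictly concave, with $u(0)=0$ and $u'$ decreasing from $1$ to $0$. We also have $F(w)=\min_{\lambda\ge1}\{f(\lambda)-\lambda w\}$. Hence $F>F_0$ on $(0,1)$. On $\{0\}\cup[1,\infty)$ we have $F=F_0$, because $f$ and $f_0$ agree to first order at the corresponding $\lambda$.

By duality $\max_c\{\lambda u(c)-c\}=f_0(\lambda)$, attained only at $u(c)=f_0'(\lambda)$. So
\[
\max_\Gamma L=f_0-\lambda w+\psi^3/(3\lambda^2)=F .
\]
At the maximizer $1+F'y=1-\psi>0$, so $R=L$ there. As $R\le L$ everywhere, $F$ solves \eqref{eq:hjbi} with $W_{gp}=1$ and with unique maximizers.

Finally, $Y=\psi/\lambda$ and $w-u(c)=f'-f_0'$ are smooth in $w$ and vanish at $0$ and $1$. The coefficients of the state equation are therefore Lipschitz and vanish at both endpoints. A solution that starts in $(0,1)$ never reaches either of them. \qed

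\end{document}
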